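# Accuracy of Mean Field Variational Bayes for Sparse Signal Regression with Wide Gaussian Designs: A Sharp Threshold and a Remedy

Claude

*Autonomous unpublished manuscript*

SUMMARY

We determine the sample size at which mean field variational Bayes recovers every marginal posterior of a sparse regression with $n\le p$. The predictors are independent standardized Gaussians and the error variance is known. The prior may be Horseshoe, Normal-Exponential-Gamma or Generalized Double Pareto, with a fixed conservative scale such as $1/p$ for the Horseshoe. There are at most $s$ signals, where $s$ is at least a power of $p$. They are polynomially bounded, and no minimum size is required. We assume throughout that $n\ge s(\log p)^{3/2}(\log\log p)^7$. The optimal product approximation is then simultaneously accurate for all coefficients, whatever the signals, if and only if $n/\{s(\log p)^{11/6}\}\to\infty$. When this ratio tends to zero, its worst accuracy can tend to 0%. The Thouless–Anderson–Palmer correction removes the defect: $O(\log p)$ deterministic iterations from the lasso give all $p$ marginals with total variation error $n^{-1/2+o(1)}$.

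*Keywords:* Approximate Bayesian inference; cavity method; Horseshoe distribution; Poincaré inequality; Thouless–Anderson–Palmer equations; total variation.

## 1 Introduction

This article asks whether mean field variational Bayes (MFVB) reproduces the posterior density functions of the coefficients in a wide sparse regression. For Gaussian designs and fixed hyperparameters, under the conditions of Section 2.1, there are two findings. The first is a pitfall. MFVB has a critical sample size $s(\log p)^{11/6}$, below which it can confidently discard a predictor that the posterior confidently retains. The second is a remedy. Adjusting one scalar makes every marginal accurate down to $n=s(\log p)^{3/2+o(1)}$.

Neville, Ormerod & Wand (2014) scored MFVB for continuous shrinkage distributions by the $L_1$ distance between approximate and exact marginal posteriors. In univariate scale models they found that a second layer of auxiliary variables can ruin this score. They left two matters unassessed: the representation with no local auxiliary variables, their Model I, and regression with very large $p$. We use their score and that representation for the regression coefficients. The only dependence being ignored is then the dependence created by the design.

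The closest earlier work is of four kinds:

- Ray & Szabó (2022) and Bai, Song & Cheng (2020) prove contraction rates for variational posteriors. Such rates do not imply accuracy of any marginal. Li, Golub & Lu (2026) obtain a total variation limit under conditions that give consistent selection.
- Mukherjee & Sen (2022) and Lee & Deb (2026) justify mean field approximation in regimes that, for Gaussian designs, have $p$ small compared with $n$.
- Celentano, Fan, Lin & Mei (2023) analyze the corrected approximation when $n$ is proportional to $p$ and the coefficients are drawn from the prior.
- Kumar, Sarkar, Tian & Zhu (2025) sample spike-and-slab posteriors when $n\ge s^3\,\mathrm{polylog}(p)$, also for coefficients drawn from the prior. Kumar *et al.* (2026) develop this further.

Here the coefficients are fixed, $n$ is nearly linear in $s$, and the number of bimodal marginals may grow like a power of $p$.

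The correction itself is not new. It goes back to Thouless, Anderson & Palmer (1977), and its regression form appears in Krzakala *et al.* (2014). Our proofs use the cavity method (Talagrand, 2011), leave-one-out expansions (El Karoui *et al.*, 2013) and comparison with a recentered product measure, as in Kumar *et al.* (2025). Lemma 6 adapts the Bochner method of Boudou *et al.* (2006), in the two-spin form of Wang (2026), to unbounded variables. The anti-concentration step in Lemma 3 is analogous to the estimate of Wegner (1981).

Section 2 states the results and Section 3 discusses their implications. Appendix A holds background material, Appendices B and C analyze the approximation and the posterior, and Appendix D proves the theorems.

## 2 Wide Sparse Signal Regression

### 2.1 Model and Conditions

Let $\Pi$ be the posterior, with marginals $\Pi_j$, in the model

$$y\mid\beta\sim N(X\beta,I_n),\qquad \beta_j\overset{\text{ind.}}{\sim}P,\quad 1\le j\le p.$$

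Put $L=\log p$ and $\ell=\log L$. Limits are as $p\to\infty$. Everything may depend on $p$ except the constant $A>1$ in the following conditions.

**(C1)** The columns of $X$ are $X_j=Z_j/|Z_j|$, with $Z_j$ independent $N(0,I_n/n)$. The data are $y=X\beta^0+\varepsilon$, with $\varepsilon\sim N(0,I_n)$ independent of $X$. The non-random vector $\beta^0$ has at most $s$ non-zero entries, each of size at most $p^A$.

**(C2)** $s\ge p^{1/A}$ and $sL^{3/2}\ell^7\le n\le p$.

**(C3)** $P$ is symmetric. On $[1,\infty)$ it has a density $g(x)\ge(px)^{-A}$ whose logarithm is $A$-Lipschitz. Also

$$\theta\equiv\int\min(|x|,1)\,P(dx)\le s\,p^{-1-1/A}.$$

The Horseshoe, Normal-Exponential-Gamma and Generalized Double Pareto distributions have tails of order $|x|^{-1-a}$. Here $a$ equals $1$, twice the shape parameter, and the shape parameter, respectively. For fixed shape and large enough $A$, they satisfy (C3) when the scale $\tau$ is at least a negative power of $p$ and $\tau^{\min(a,1)}\le(s/p)p^{-\eta}$ for some fixed $\eta>0$ (Appendix A.2). This includes the Horseshoe with $\tau=1/p$.

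The *detection threshold* $t$ is the solution in $[1,\infty)$ of $g(t)e^{t^2/2}=1$. For large $p$ it is unique and $t\asymp\sqrt L$.

For a product distribution $q=\prod_jq_j$, the score of Neville *et al.* (2014) is

$$\text{accuracy}_j(q)=1-\mathrm{TV}(q_j,\Pi_j),$$

where TV denotes total variation distance.

### 2.2 Mean Field Variational Bayes and Its Correction

The MFVB approximation $q^*$ minimizes $\mathrm{KL}(q\,\|\,\Pi)$ over all product distributions. Define the univariate posterior

$$\nu_{z,V}(dx)\propto\exp\Big\{-\frac{(x-z)^2}{2(1+V)}\Big\}P(dx),$$

with mean $m(z,V)$ and variance $v(z,V)$. The usual optimality conditions say that $q_j^*=\nu_{z_j,0}$, where $z=\mu+X^T(y-X\mu)$ and $\mu$ is the mean of $q^*$.

> Initialize: $V\leftarrow0$ and $\mu\leftarrow\arg\min_\beta\{\frac12|y-X\beta|^2+4\sqrt L\,|\beta|_1\}$.
>
> For $i=1,\dots,2\lceil L\rceil$:
>
> - $z\leftarrow\mu+(1+V)X^T(y-X\mu)$
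> - for each $j$: $q_j\leftarrow\nu_{z_j,V}$ and $\mu_j\leftarrow m(z_j,V)$
> - if $i>\lceil L\rceil$: $V\leftarrow n^{-1}\sum_jv(z_j,V)$
>
> Return $\widehat q=\prod_jq_j$.

Algorithm 1: *The first half performs MFVB and the second half applies the correction. Each iteration takes $O(np)$ operations and $O(p)$ univariate integrals.*

### 2.3 Accuracy of Mean Field Variational Bayes

**Theorem 1.** *Assume (C1)–(C3). With probability tending to one, $q^*$ is unique and the first half of Algorithm 1 computes it with total variation error smaller than every negative power of $p$. Moreover:*

*(a) If $n/(sL^{11/6})\to\infty$, then $\min_j\mathrm{accuracy}_j(q^*)\to1$ in probability.*

*(b) Suppose that $\beta^0$ has $s$ entries equal to $t$. If $n/(sL^{11/6})$ is bounded, there is $c>0$ such that $\min_j\mathrm{accuracy}_j(q^*)\le1-c$ with probability tending to one.*

*(c) For the same $\beta^0$, if $n/(sL^{11/6})\to0$, there is a data-dependent index $j$ such that*

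$$q^*(|\beta_j|\ge1)\to0\qquad\text{and}\qquad\Pi(|\beta_j|\ge1)\to1$$

*in probability. In particular, $\min_j\mathrm{accuracy}_j(q^*)\to0$ in probability.*

### 2.4 Accuracy of the Correction

**Theorem 2.** *Assume (C1)–(C3). With probability tending to one,*

$$\min_{1\le j\le p}\mathrm{accuracy}_j(\widehat q)\ge1-n^{-1/2+o(1)}.$$

### 2.5 Theoretical Comparison

The following informal count explains the exponents. Put $\kappa=sL^{3/2}/n$.

The two modes of $\nu_{z,0}$ have comparable mass only when $|z|$ is within $O(L^{-1/2})$ of $t$. Because of the noise, at most about $s/\sqrt L$ coefficients fall in this window, wherever the signals are placed. Each has variance of order $L$. Their interaction is weak when $\sum_jv_j^2/n\approx\kappa$ is small, which gives the exponent $3/2$.

MFVB omits $V\approx\kappa/L$, and so misplaces the mean of each of these coefficients by about $\kappa\sqrt L$. Together these errors add a nearly Gaussian term of variance $\kappa^3$ to the log-odds of every other coefficient near the threshold. The largest of polynomially many such terms has order

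$$(\kappa^3L)^{1/2}=(sL^{11/6}/n)^{3/2}.$$

## 3 Implications for Sparse Signal Regression

Theorem 1 concerns the global optimum over all product distributions. Its pitfall therefore survives both a better optimizer and a richer family for the factors.

The auxiliary variable schemes, Models II and III of Neville *et al.* (2014), have a further limitation because their $q(\beta_j)$ is Normal. Under (C1)–(C3), all but $o(p)$ of the $\Pi_j$ are within $o(1)$ of $P$ (Appendix D.1). For the three shrinkage families, the distance from $P$ to the Normal family is positive and free of $\tau$. Those schemes thus have accuracy bounded away from 100% for almost every coefficient.

Our results are asymptotic. They do not cover correlated predictors, estimated hyperparameters, or a Horseshoe scale as large as $s/p$. We also do not prove that the exponent $3/2$ is necessary for Theorem 2.

## Appendix A: Background

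### A.1 Notation and standard results

We take $p$ large. The symbols $c$, $C$ and $\lesssim$ involve constants not depending on $p$. We write $x\prec x'$, or $x=O_\prec(x')$, if $|x|\le p^{o(1)}x'$. A quantity is *negligible* if it is $O(p^{-D})$ for every $D$. Put

$$K_0=s/\sqrt L,\qquad K=\ell^2K_0,\qquad\zeta=\ell^{-2}.$$

By (C2), $K\ell L^2/n\le\zeta^2$, and $K$ is at least a positive power of $p$.

**Result 1.** *Let the vector $u$ and the symmetric matrix $B$ be independent of $Z_j$. Then $E(e^{X_j^Tu}\mid u)\le e^{|u|^2/(2n)}$. For each fixed $D$, with probability at least $1-p^{-D}$,*

$$|X_j^Tu|\lesssim\sqrt{L/n}\,|u|,\qquad |X_j^TBX_j-\mathrm{tr}(B)/n|\lesssim\sqrt{L/n}\,\|B\|_{\rm op},\qquad \big||Z_j|-1\big|\lesssim\sqrt{L/n}.$$

We use Result 1 for polynomially many $u$ and $B$, specified in advance, and work on the event that all these bounds hold. In particular $\max_j|X_j^T\varepsilon|\lesssim\sqrt L$.

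**Result 2** (Davidson & Szarek, 2001). *For $k\le n$, the singular values of $[Z_1,\dots,Z_k]$ lie within $(\sqrt k+u)/\sqrt n$ of $1$ with probability at least $1-2e^{-u^2/2}$.*

**Result 3** (Pisier, 1986). *For smooth $F$ and $k\ge2$,*

$$\|F(Z_j)-EF(Z_j)\|_{L^k}\le C\sqrt{k/n}\,\big\||\nabla F(Z_j)|\big\|_{L^k}.$$

We also use the entropy inequality $E_{Q'}f\le\mathrm{KL}(Q'\|Q)+\log E_Qe^f$ and the Efron–Stein inequality.

### A.2 The three shrinkage distributions

Each standard density $f$ satisfies $|x(\log f)'(x)|\le1+a$. For the Generalized Double Pareto this is immediate. The other two are proportional to

$$\int_0^\infty u^{(a-1)/2}\psi(u)e^{-ux^2/2}\,du$$

with $\psi$ bounded and decreasing. The bound follows by comparison with a Gamma mean, and $f(x)\lesssim|x|^{-1-a}$ follows because $\psi$ is bounded.

Hence $\log g$ is $(1+a)$-Lipschitz on $[1,\infty)$, $g(x)\gtrsim\tau^ax^{-1-a}$ there, and $\theta\lesssim L\tau^{\min(a,1)}$.

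### A.3 The univariate posterior

Define $\chi(z)=z\,1\{|z|\ge t\}$, $\omega(z)=t\,\big||z|-t\big|/8$ and

$$r^1(z)=L^{-1}+e^{-\omega(z)},\qquad r^0(z)=\min(1,\theta e^{z^2/2}).$$

Since $p^{-A}\lesssim g(1)\lesssim\theta\le p^{-1/A}$, both $\log r^1$ and $\log r^0$ are $O(\sqrt L)$-Lipschitz, and $p^{-C}\le r^0,r^1\le2$.

**Lemma 1.** *Let $x\sim\nu_{z,V}$ with $0\le V\le1/L$, and let $r$ be either $r^0(z)$ or $r^1(z)$.*

*(a) $\Pr(|x-z|>C\sqrt L+u)\lesssim e^{-cu^2}$ for $u\ge0$. Hence $|m-z|\lesssim\sqrt L$.*

*(b) $E\{(x-m)^2e^{(x-m)^2/L}\}\lesssim Lr$ and $E|x-m|\lesssim Lr$.*

*(c) For $1\le\lambda\le\sqrt L$ and $u=x-\chi(z)$,*

$$E\exp\{\lambda(u^2/L+|u|/\sqrt L)\}\le1+C\lambda/\sqrt L+e^{C\lambda-\omega(z)}.$$

*If also $|z|\lesssim\sqrt L$ and $\lambda=o(\sqrt L)$, then $E\exp\{\lambda(x^2/L+|x|)\}-1\prec r^0(z)$.*

*(d) If $z=t+u/t$, $|u|\le\ell$ and $V\le\zeta/L$, the log-odds of $\{|x|\ge1\}$ equal $u+c_p+o(1)$ for a bounded sequence $c_p$.*

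*Proof.* Let $z\ge0$ and $\gamma=1/(1+V)$. Call $\{|x|\ge1\}$ the slab and its complement the spike.

By the Lipschitz condition, the slab has unnormalized mass of order $g(\max(z,1))$. Given the slab, $x$ has density $\lesssim e^{-(x-z)^2/3}$. The spike has unnormalized mass $e^{-\gamma z^2/2}I$, where $c\le I\le1+\theta e^z$ by symmetry and convexity.

The log-odds are therefore $(z^2-t^2)/2+O(1+|z-t|)$ for $z\le C\sqrt L$. If $C$ is large, they exceed $z^2/4$ for greater $z$. Call the spike *minor* when $z\ge t$, and the slab minor otherwise. The minor component has probability

$$\lesssim e^{-|z^2-t^2|/4}\le e^{-\omega(z)}e^{-|z^2-t^2|/8}.$$

On the other component, $x-\chi(z)$ has uniformly Gaussian tails. On the minor one, so does $(|x-\chi(z)|-z)_+$, and the last factor above lets us replace $z$ by $O(\sqrt L)$ in each required expectation. This proves (a), the case $r=r^1$ of (b), and the first part of (c).

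The remaining claims in (b) and (c) follow from these when $r^0(z)=1$. Otherwise $z\lesssim\sqrt L$, and they follow from

$$E\{|x|\varphi(x)\}\lesssim\theta e^{z^2/2}\sup_x\big\{\max(1,|x|)\,\varphi(x)\,e^{-(x-z)^2/3}\big\},\qquad\varphi\ge0.$$

For (d), the log-odds are bounded at $(t,0)$. In the stated range their derivative is $t+O(1)$ in $z$ and $O(L)$ in $V$. ∎

Differentiation under the integral, with (a) and (b), gives

$$v+|\partial_zm|\lesssim Lr,\qquad|\partial_z^2m|+|\partial_zv|+|\partial_Vm|\lesssim L^{3/2}r,\qquad|\partial_Vv|\lesssim L^2r,\tag{1}$$

$$\mathrm{TV}(\nu_{z,V},\nu_{z',V'})\lesssim\sqrt L\,|z-z'|+L|V-V'|.\tag{2}$$

## Appendix B: Mean Field Variational Bayes Derivations

Lemmas 2–8 hold with probability tending to one.

### B.1 The design

Fix a set $S$ of size $s$ containing the support of $\beta^0$. Put $(\pi_j,r_j)=(1,r^1)$ for $j\in S$ and $(\pi_j,r_j)=(L,r^0)$ otherwise. Define

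$$J=I-X^TX,\qquad h(\beta)=\beta+X^T(y-X\beta)=X^Ty+J\beta.$$

The diagonal of $J$ is zero, and the full conditional of $\beta_j$ is $\nu_{h_j(\beta),0}$. We measure vectors by

$$\|u\|_k=|u|+\sum_j\sqrt{\pi_j/k}\,|u_j|,\qquad Y(u)=\sum_j\big(u_j^2/L+\sqrt{\pi_j/L}\,|u_j|\big).$$

The function $Y$ is convex, $Y(u+u')\le2Y(u)+2Y(u')$, and

$$\|u\|_k\lesssim\sqrt{L/k}\,\{k+Y(u)\}.\tag{3}$$

Write $\|\cdot\|$ for $\|\cdot\|_K$ and $\|\cdot\|_*$ for its dual norm. Both increase with the absolute values of the entries.

**Lemma 2.** *For $K\le k\le sL$ and all $u,u'$,*

$$|u^TJu'|\lesssim(\zeta/L)\sqrt{k/K}\,\|u\|_k\|u'\|_k.$$

*In particular $|Xu|\lesssim\|u\|$, and $|Xu|^2=(1+o(1))|u|^2$ whenever $|u|_1\lesssim\sqrt s\,|u|$.*

*Proof.* There are at most $e^{Ck\ell}$ index sets of total $\pi$-weight at most $4k$. By Result 2 and a union bound, the corresponding principal submatrices of $J$ have norm $\lesssim\sqrt{k\ell/n}\le(\zeta/L)\sqrt{k/K}$.

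Sort the entries of $u$ by size. Cut those in $S$ into blocks of length $\lceil k\rceil$, and the others into blocks of length $\lceil k/L\rceil$. The Euclidean norms of the blocks sum to $O(\|u\|_k)$. Do the same for $u'$ and sum over pairs of blocks. The last two claims are the cases $k=K$ and $k=sL$. ∎

Suppose that $R$ is diagonal with $0\le R_{jj}\le2$ and $\sum_j\pi_jR_{jj}\lesssim K$. The Cauchy–Schwarz inequality, duality and Lemma 2 give

$$\|R^{1/2}u\|\lesssim|u|,\quad|R^{1/2}u|\lesssim\|u\|_*,\quad\|XR^{1/2}\|_{\rm op}\lesssim1,\quad\|R^{1/2}JR^{1/2}\|_{\rm op}\lesssim\zeta/L.\tag{4}$$

A superscript $T$, for an index set, will mean that $\beta_T$ is *pinned* at $\beta^0_T$; on $X$ and in inner products it still denotes transposition. We abbreviate $\{j\}$ to $j$. Under the pinned posterior $\Pi^T$, the law of the residual $\rho=y-X\beta$ does not involve the columns in $T$.

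Choose $\lfloor s/M\rfloor$ disjoint *blocks* in $S$ of size $M=\lfloor s^{1/10}\rfloor$. For each block $\mathcal B$ and $j\in\mathcal B$, fix a chain of sets growing one element at a time from $\{j\}$ to $\mathcal B$. Pinned sets always come from the family consisting of these chains, all singletons and the empty set.

### B.2 A reference point

**Lemma 3.** *There is a vector $b$ supported on $S$ with the following properties.*

*(a) $Y(b-\beta^0)\lesssim s$, and $Y((b-\beta^0)_T)\lesssim K$ for each pinned set $T$. Also $|y-Xb|^2/n\to1$ and $\|X^T(y-Xb)\|_*\lesssim\sqrt{KL}$.*

*(b) There is $N\le K$, with $N=O_P(K_0)$, such that $\|z-h(b)\|_*\le\sqrt{K/L}$ implies*

$$\sum_j\pi_jr_j(z_j)\lesssim N+L\|z-h(b)\|_*^2\lesssim K.$$

*(c) Let $Q=\prod_j\nu_{h_j(b),0}$. For each $T$ and $1\le\lambda\lesssim\sqrt L/\ell$,*

$$\log E_{Q^T}e^{\lambda Y(\beta-b)}\lesssim\lambda^2K.$$

*Proof.* Draw $b$ from the posterior that uses only the predictors in $S$. We first show that, for $j\in S$, the variable $h_j=h_j(b)$ has a bounded density.

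Condition on $X_S$, with $X_S^TX_S\succeq I/2$, and on $X_k^Ty$ for $k\in S\setminus\{j\}$. Then $\xi=X_j^Ty$ is Normal with variance at least $1/2$. Given $\xi$, the law of $u=(Jb)_j$ is proportional to $\Psi(\xi+u)$ times a measure free of $\xi$, where

$$\Psi(z)=\int e^{zx-x^2/2}P(dx).$$

Since $\Psi$ is log-convex, this family has a monotone likelihood ratio. Its quantiles therefore increase with $\xi$. Under the quantile coupling, $h_j=\xi+u$ increases in $\xi$ with slope at least one, so its density is bounded.

It follows that $E\,e^{-\omega(h_j)}\lesssim L^{-1/2}$ and $\Pr\{\omega(h_j)\le u\}\lesssim u/\sqrt L$. Put $N=K_0+\sum_Sr^1(h_j)$. Let $\chi_j=\chi(h_j)$ on $S$ and $\chi_j=0$ elsewhere. Given the other coordinates, $b_j\sim\nu_{h_j,0}$, so Lemma 1(c) yields $EY(b-\chi)\lesssim K_0$. By Markov's inequality, with probability $1-O(1/\ell)$,

$$N\le K,\qquad Y(b-\chi)\le K,\qquad\#\{j\in S:\omega(h_j)\le u\}\le2Ku\quad(u\ge1).\tag{5}$$

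For the last bound it suffices to check the $O(\ell)$ dyadic values $u\le2\sqrt L$.

(a) On $S$ we have $X^T(y-Xb)=(h-\chi)+(\chi-b)$, with $|h_j-\chi_j|\le t$ and $|\chi-b|^2\le KL$. Inverting $X_S^TX_S$ gives $|b-\beta^0|^2\lesssim sL$. This proves the first and third claims.

The columns outside $S$ are independent of $y-Xb$, so $|h_j|\lesssim\sqrt L$ there. The dual norm bound follows. On $S$,

$$b-\beta^0=(b-\chi)+(\chi-h)+X^T\varepsilon+J(b-\beta^0).$$

The middle terms have entries $O(\sqrt L)$. The outer terms have Euclidean norm $O(\sqrt{KL})$ on $S$, by (5) and Lemma 2 with $k=s$. As $|T|\le K$, the second claim follows.

(b) For $j\notin S$, use $r^0(z)\le(\theta e^{z^2/2})^\alpha$ with $\alpha\uparrow1$ slowly. Result 1 gives $E\{r^0(h_j)\mid y-Xb\}\prec\theta$. So we may assume that

$$\sum_{j\notin S}r^0(h_j)\le sp^{-1/(2A)}.\tag{6}$$

By duality, $z-h=u+u'$ with $|u|\le\|z-h\|_*$ and $|u_j'|\le\sqrt{\pi_j/L}$. The indices with $|u_j|>\sqrt{\pi_j/L}$ have total weight at most $L|u|^2$. At the other indices, $r_j$ changes by a bounded factor on $S$ and by a factor $p^{o(1)}$ off $S$. Now use (6).

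(c) Bound $Y(\beta-b)$ by $2Y(\beta-\chi)+2K$ on the free coordinates. By Lemma 1(c) and (5), those in $S$ contribute at most

$$C\lambda K_0+\sum_{j\in S}\log(1+e^{C\lambda-\omega(h_j)})\lesssim\lambda^2K.$$

Those outside $S$ contribute $o(K)$, by Lemma 1(c) and (6). Pinned coordinates contribute $O(\lambda K)$, by (a). ∎

### B.3 Localization

**Lemma 4.** *For a large constant $C_0$, let $\mathcal G=\{Y(\beta-b)\le C_0K\}$. For each $T$, the complement of $\mathcal G$ has probability at most $e^{-K}$ under both $\Pi^T$ and $Q^T$. On $\mathcal G$, $|\log(d\Pi^T/dQ^T)|\lesssim\zeta K$. Also $\Pi^T(|\rho|^2>u)\le e^{Cn-u/2}$.*

*Proof.* Put $\Delta=\beta-\beta^0$ and $\Lambda=\exp(\varepsilon^TX\Delta-|X\Delta|^2/2)$.

The box on which $|\Delta_j|\le2$ in $S$ and $|\Delta_j|<1$ elsewhere has prior mass at least $e^{-CsL}$. Under the prior restricted to this box, the coordinates outside $S$ are centered and have total variance $O(p\theta)$. By Jensen's inequality, the prior mean of $\Lambda$ is at least $e^{-CsL}$. This proves the last claim.

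By Chernoff's bound with parameter $L/A$, the set $\{\sum_{j\notin S}\min(|\beta_j|,1)>C's\}$ has prior mass at most $e^{s-C'sL/A}$. Since $E_\varepsilon\Lambda=1$, for large $C'$ its posterior mass is at most $e^{-sL}$, except on an event of negligible probability.

Off this set, $|\Delta|_1\lesssim\sqrt s|\Delta|+s$. If $|\Delta|^2$ exceeds a large multiple of $sL$, Lemma 2 then gives $\log\Lambda\le-|\Delta|^2/8$. Otherwise $Y(\Delta)\lesssim s\sqrt L$. Consequently

$$\Pi^T\{Y(\beta-b)>Cs\sqrt L\}\le2e^{-sL}.$$

Next, $d\Pi^T/dQ^T\propto e^W$, where $W=\frac12(\beta-b)^TJ(\beta-b)$. Let $C_0K\le k\lesssim s\sqrt L$ and $\lambda=\sqrt{k/K}$. Lemma 3(c) gives

$$Q^T(Y>k)\le e^{-\lambda k+Ck}\le e^{-\lambda k/2}.$$

On $\{Y\le2k\}$, Lemma 2 and (3) give $|W|\lesssim\zeta\lambda k$. Sum over dyadic $k$ and compare with $E_{Q^T}(e^W;\mathcal G)=e^{O(\zeta K)}$. ∎

### B.4 Convergence of the updates

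Let $\mathcal D=\{(\mu,V):\|\mu-b\|\le C_1\sqrt{KL},\ 0\le V\le\zeta/L\}$, with $C_1$ large.

**Lemma 5.** *For each $T$, the update in Algorithm 1 maps $\mathcal D$ into itself, whether $V$ is updated or held fixed. It contracts by a factor $O(\zeta)$ in the norm*

$$\mathcal N(d\mu,dV)=\zeta\|d\mu\|/\sqrt{KL}+L|dV|,$$

*where $dV=0$ if $V$ is held fixed. With $V=0$, every start having $Y(\mu-b)\lesssim s\sqrt L$ reaches $\mathcal D$ in $O(\ell)$ steps. For $T=\emptyset$, the limit gives the unique minimizer $q^*$.*

*Proof. Contraction.* On $\mathcal D$, Lemmas 2 and 3(a) give $\|X^T(y-X\mu)\|_*\lesssim\sqrt{KL}$. Since $z-h(b)=J(\mu-b)+VX^T(y-X\mu)$,

$$\|z-h(b)\|_*\lesssim\zeta\sqrt{K/L},\qquad\|dz\|_*\lesssim\sqrt{K/L}\,\mathcal N.\tag{7}$$

So (4) applies with $R=\mathrm{diag}\{r_j(z_j)\}$. By (1), the updated values satisfy

$$\|d\mu'\|\lesssim L\|dz\|_*+L^{3/2}\sqrt K\,|dV|,\qquad n|dV'|\lesssim L^{3/2}\sqrt K\,\|dz\|_*+L^2K|dV|.\tag{8}$$

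This proves contraction.

Lemma 3(c) and Jensen's inequality show that the mean $\mu_Q$ of $Q^T$ has $Y(\mu_Q-b)\lesssim K$. Integrating (8) from $(h(b),0)$ gives $\|\mu'-b\|\lesssim\sqrt{KL}$, with a constant free of $C_1$. Also $V'\lesssim KL/n=o(\zeta/L)$. Thus $\mathcal D$ is invariant.

*Entry into $\mathcal D$.* Suppose that $Y(\mu-b)\le k$, with $K\le k\lesssim s\sqrt L$. Let $Q'$ be the next product distribution, $\mu'$ its mean, and $k'=E_{Q'}Y(\beta-b)\ge Y(\mu'-b)$. Put $\lambda=\sqrt{k/K}$. As $Q'$ is a linear tilt of $Q^T$, its symmetrized divergence from $Q^T$ is

$$(\mu-b)^TJ(\mu'-\mu_Q)\lesssim\zeta\lambda(k+k').$$

The entropy inequality and Lemma 3(c) give $k'\lesssim\zeta(k+k')+\sqrt{kK}$. So $k$ halves at each step until it is $O(K)$.

*Global optimality.* Because $J$ has zero diagonal, $E_QW=\frac12(\mu_Q-b)^TJ(\mu_Q-b)$. Lemma 4 then gives $\mathrm{KL}(Q\|\Pi)=\log E_Qe^W-E_QW\lesssim\zeta K$.

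A minimizer $q^*$ exists by weak compactness of the sublevel sets of KL. It has finite second moments and satisfies the optimality conditions. By the entropy inequality and Lemma 4, $q^*(\mathcal G^c)\lesssim\zeta$.

Let $Y_j,Y_j'$ be the $j$th term of $Y(\beta-b)$ at two independent draws $x,x'$ from $q_j^*$. Then

$$(Y_j-Y_j')^2\lesssim(|x-x'|+|x-x'|^2)(Y_j+Y_j').$$

Lemma 1(a) therefore gives $\mathrm{Var}_{q^*}Y\lesssim L^2(E_{q^*}Y+1)$. By Chebyshev's inequality, $E_{q^*}Y\le2C_0K$. The mean of $q^*$ is thus the unique fixed point in $\mathcal D$ with $V=0$. ∎

The lasso is a permissible start. On the event $\max_j|X_j^T\varepsilon|\le2\sqrt L$, its error $\Delta$ satisfies the usual inequalities $|\Delta|_1\le4|\Delta_S|_1$ and $|X\Delta|^2\lesssim\sqrt L|\Delta_S|_1$. Lemma 2 gives $|\Delta|^2\lesssim sL$ and $|\Delta|_1\lesssim s\sqrt L$. Each half of Algorithm 1 therefore ends at a negligible distance from its fixed point.

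Write $\mu^T(V)$, $z^T(V)$ and $\rho^T(V)$ for the fixed point at a given $V$, its $z$-vector and its residual. We omit $T$ when it is empty. Write $\widehat V$ for the value of $V$ at the joint fixed point.

These objects can be defined without reference to $b$: iterate from $\beta^0$ with $V=0$, then iterate at the given $V$, and return $\beta^0$ if convergence fails. In particular, $\rho^T(V)$ is independent of the columns in $T$.

## Appendix C: Posterior and Leave-One-Out Calculations

### C.1 Fluctuations of the residual

Let $\bar\rho^T$ be the mean of $\rho$ under $\Pi^T$. By Lemma 4, $|\bar\rho^T-(y-Xb)|\lesssim\sqrt{KL}$.

**Lemma 6.** *Under $\Pi^T$, the vector $w=\rho-\bar\rho^T$ satisfies*

$$\Pr(|w|^2>CKL)\le e^{-K},\quad E|w|^2\lesssim KL,\quad\|\mathrm{Cov}(w)\|_{\rm op}\lesssim L,\quad\mathrm{Var}(|w|^2)\lesssim KL^2.$$

*Proof.* The first two claims follow from Lemma 4. For the others, define for each free coordinate $i$

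$$D_if=f-E(f\mid\beta_{-i}),\quad\sigma_i^2=\mathrm{Var}(f\mid\beta_{-i}),\quad c_i=L^{-1/2}\mathrm{Cov}(f,\beta_i\mid\beta_{-i}).$$

Put $\mathcal H=\sum_iD_i$ and $\mathcal E(f)=E\sum_i\sigma_i^2$. By Lemma 1(b), $c_i^2\lesssim r_i(h_i(\beta))\sigma_i^2$. We shall prove

$$\mathrm{Var}(f)\le2\mathcal E(f)+e^{-K/2}\qquad\text{whenever }|f|\le1.\tag{9}$$

*Step 1: two coordinates.* Condition on all coordinates except $i$ and $j$. Put $\alpha=LJ_{ij}=O(\zeta)$. The mean field update for this pair is a contraction. Let $(a_i,a_j)$ be its fixed point, and let $h_{i|j},h_{j|i}$ be the values of $h_i,h_j$ there. Put

$$x=(\beta_i-a_i)/\sqrt L,\quad x'=(\beta_j-a_j)/\sqrt L,\quad r=r_i(h_{i|j}),\quad r'=r_j(h_{j|i}).$$

The conditional law is proportional to $e^{\alpha xx'}\nu(dx)\nu'(dx')$. Here $\nu$ and $\nu'$ are centered, with $\nu(x^2e^{x^2})\lesssim r$ and $\nu'(x'^2e^{x'^2})\lesssim r'$. Hence

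$$\big\|(1+|x|+|x'|)(e^{\alpha xx'}-1-\alpha xx')\big\|_{L^2(\nu\otimes\nu')}\lesssim\eta\equiv\alpha^2\sqrt{rr'}.$$

In this step, $E$ and $\|\cdot\|_2$ refer to the conditional law. Its normalizing constant is $1+O(\eta)$. By Jensen's inequality, its marginals dominate $\nu/2$ and $\nu'/2$.

Let $\varphi(x)$ and $\psi(x')$ have mean zero. Expanding the exponential gives $|\nu(\varphi)|\lesssim\eta\|\varphi\|_2$, $Ex^2\lesssim r$, and

$$E(\varphi x)=\nu(\varphi x)+O(\eta\|\varphi\|_2),\qquad E(\varphi\psi)=\alpha\,\nu(\varphi x)\,\nu'(\psi x')+O(\eta\|\varphi\|_2\|\psi\|_2).\tag{10}$$

Since $|\nu(\varphi x)|\lesssim\sqrt r\|\varphi\|_2$, the maximal correlation of $x$ and $x'$ is $O(|\alpha|\sqrt{rr'})$.

Center $f$, and take $\varphi=E(f\mid x)$, $\psi=E(f\mid x')$ and $f_0=f-\varphi-\psi$. Then $D_if=f_0+\varphi$, $D_jf=f_0+\psi$, and

$$E(D_if\,D_jf)=\|f_0\|_2^2-E(\varphi\psi).$$

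Put $\Gamma=\sqrt{r'}\|\varphi\|_2+\sqrt r\|\psi\|_2$. By (10) and the maximal correlation bound,

$$Ec_i=E\{(\varphi-\psi)x\}=\nu(\varphi x)+O(|\alpha|\sqrt r\,\Gamma),$$

and symmetrically for $c_j$. As $c_i$ is a function of $x'$ and $c_j$ is a function of $x$,

$$|\mathrm{Cov}(c_i,c_j)|\lesssim|\alpha|\sqrt{rr'}\,\|D_if\|_2\|D_jf\|_2.$$

Substitution in (10) gives

$$|E(\varphi\psi)-\alpha E(c_ic_j)|\lesssim\alpha^2\big(\Gamma^2+r'\|D_if\|_2^2+r\|D_jf\|_2^2\big).$$

Now $\Gamma^2\lesssim r'\|D_if\|_2^2+r\|D_jf\|_2^2+\|f_0\|_2^2$, and $\alpha$ is small. Therefore

$$E(D_if\,D_jf)\ge-\alpha E(c_ic_j)-C\alpha^2E(r'\sigma_i^2+r\sigma_j^2).\tag{11}$$

*Step 2: summation.* Let $\beta\in\mathcal G$. By (4), $|L\sum_{i,j}J_{ij}c_ic_j|\lesssim\zeta\sum_i\sigma_i^2$.

By Lemma 5, one mean field update moves $\beta$ by $O(\sqrt{KL})$. So $|a_i-\beta_i|\lesssim\sqrt{KL}$ for every pair, and $|h_{j|i}-h_j(\beta)|\lesssim\sqrt{KL}\,|J_{ij}|$. Each row of $J$ has dual norm $O(\zeta/L)$. Lemma 3(b) thus applies, for fixed $i$, to the vector $(h_{j|i})_j$. By (4),

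$$L^2\sum_jJ_{ij}^2\,r_j(h_{j|i})\lesssim\zeta^2.$$

Off $\mathcal G$, all the terms on the right of (11) are bounded. Averaging and summing (11) gives

$$E(\mathcal Hf)^2\ge\tfrac12\mathcal E(f)-p^Ce^{-K}.\tag{12}$$

*Step 3: proof of (9).* The semigroup $f_u=e^{-u\mathcal H}f$ is Markov, so $|f_u|\le1$. By (12), $\mathcal E(f_u)\le e^{-u}\mathcal E(f)+2p^Ce^{-K}$.

Apply the Efron–Stein inequality under $Q^T$, and change measure on $\mathcal G$ using Lemma 4. This gives

$$\mathrm{Var}(f_K)\le e^{C\zeta K}\{\mathcal E(f_K)+p^Ce^{-K}\}.$$

Now (9) follows from $\mathcal E(f)\le p$ and $\mathrm{Var}(f)=2\int_0^K\mathcal E(f_u)\,du+\mathrm{Var}(f_K)$.

*Step 4: application.* For a unit vector $u$, Lemma 1(b) and (4) give

$$\mathcal E(u^Tw)\lesssim L\,E\sum_ir_i(X_i^Tu)^2\lesssim L,\qquad\mathcal E(|w|^2)\lesssim E\sum_ir_i\{L(X_i^Tw)^2+L^2\}\lesssim KL^2,$$

where $r_i=r_i(h_i(\beta))$. Apply (9) to these functions clipped at $\pm p^2$ and rescaled. By Lemma 4, the clipping and the contributions of $\mathcal G^c$ are negligible. ∎

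### C.2 Marginal posteriors

**Lemma 7.**

*(a) For pinned sets $T$ and $T\cup j$, $|\bar\rho^T-\bar\rho^{T\cup j}|\prec1$.*

*(b) There is $\widetilde V\in[0,\zeta/L]$ such that, with $\widetilde z_j=\beta_j^0+(1+\widetilde V)X_j^T\bar\rho^{\,j}$,*

$$\max_j\mathrm{TV}(\Pi_j,\nu_{\widetilde z_j,\widetilde V})\prec n^{-1/2}.$$

*(c) $|\widehat V-\widetilde V|\prec n^{-1/2}$ and $|\rho(\widehat V)-\bar\rho|\prec1$.*

*Proof.* Let $\langle\cdot\rangle$ denote expectation under $\Pi^{T\cup j}$, and let $w$ be its centered residual, viewed as a function of $\beta_{-j}$. Put

$$U_j=\langle|w|^2\rangle/n,\qquad\xi=X_j^T\bar\rho^{T\cup j}=O(\sqrt L),\qquad d=\beta_j-\beta_j^0,\qquad d_0=\sqrt{\ell L}.$$

Then, exactly,

$$\Pi^T(d\beta)\propto\exp(\xi d-d^2/2+d\,X_j^Tw)\,P(d\beta_j)\,\Pi^{T\cup j}(d\beta_{-j}).\tag{13}$$

By Lemmas 3(a) and 4, the event $\Omega=\{|w|^2\le CKL\}$ has negligible complement under both posteriors. Put $F(d)=\langle e^{dZ_j^Tw}1_\Omega\rangle$.

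Condition on everything except $Z_j$. The conclusions of Lemma 6 for $\Pi^{T\cup j}$ do not involve $Z_j$, so we may assume them. For complex $d$ with $|d|=4d_0$, the covariance bound gives

$$|\nabla_{Z_j}F(d)|\lesssim d_0\sqrt L\,F(2\,\mathrm{Re}\,d)^{1/2}.$$

By Jensen's inequality, the last factor has moment norm of order $L$ at most $\exp(CLd_0^2KL/n)=p^{o(1)}$. The variance bound gives

$$EF(d)=\langle e^{d^2|w|^2/(2n)}1_\Omega\rangle=e^{U_jd^2/2}+O_\prec(n^{-1/2}).$$

Apply Result 3 with $k=L$, integrate round the circle, and use Markov's inequality and Cauchy's formula. With probability at least $1-p^{-D}$, for any fixed $D$,

$$F(d)-e^{U_jd^2/2}\ \text{ and its derivative are }O_\prec(n^{-1/2})\text{ uniformly for }|d|\le3d_0.\tag{14}$$

Rescaling $d$ by $|Z_j|$ gives the same statement with $X_j$ in place of $Z_j$, for $|d|\le2d_0$.

By Result 1 and Markov's inequality, $\langle e^{(X_j^Tw)^2}1_\Omega\rangle\le p^C$. Hence $\langle e^{dX_j^Tw}1_\Omega\rangle\le p^Ce^{d^2/4}$ for all real $d$. The normalizing constant of (13) is at least $p^{-C}$, as is seen by restricting to $|d|\le2$. So $\Pi^T(|d|>d_0)$ is negligible, and we may compute on $\Omega\cap\{|d|\le d_0\}$.

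(a) Given $d$, the density of $\beta_{-j}$ relative to $\Pi^{T\cup j}$ has bounded second moment, by (14). Lemma 6 and the Cauchy–Schwarz inequality give $|Ew|\lesssim\sqrt L$ and $E|w|^2=nU_j+O_\prec(\sqrt K)$ under $\Pi^T$. The residual is $\bar\rho^{T\cup j}+w-dX_j$, which proves (a).

(b) Take $T=\emptyset$ and $U=\mathrm{tr}\,\mathrm{Cov}_\Pi(\rho)/n\lesssim KL/n$. The bounds just obtained show that $U_j-U\prec n^{-1/2}$. Put $\widetilde V=U/(1-U)$. By (13), (14) and Lemma 1(a), the restricted law of $\beta_j$ has density $1+O_\prec(n^{-1/2})$ relative to $\nu_{\widetilde z_j,\widetilde V}$ on $|d|\le d_0$. This proves (b).

(c) Let $\widetilde\mu=E(\beta\mid\mathcal G)$ and $\widetilde v_j=\mathrm{Var}(\beta_j\mid\mathcal G)$, so that $(\widetilde\mu,\widetilde V)\in\mathcal D$. Both $\beta_j$ and $X_j^T\rho$ are polynomially bounded on $\mathcal G$ and on $\Omega\cap\{|d|\le d_0\}$. We can therefore switch between these restrictions at negligible cost. The relative error in (b) and Lemma 1(b) give

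$$|\widetilde\mu_j-m(\widetilde z_j,\widetilde V)|+|\widetilde v_j-v(\widetilde z_j,\widetilde V)|\prec n^{-1/2}r_j(\widetilde z_j).$$

The derivative bound in (14) gives

$$E(X_j^T\rho\mid d)=\xi-(1-U)d+O_\prec(n^{-1/2}).\tag{15}$$

Averaging (15) shows that $\widetilde\mu_j+(1+\widetilde V)X_j^T(y-X\widetilde\mu)=\widetilde z_j+O_\prec(n^{-1/2})$. In particular $\sum_j\pi_jr_j(\widetilde z_j)\lesssim K$.

Next insert (15) into $\mathrm{tr}\,\mathrm{Cov}(\rho)=-\sum_j\mathrm{Cov}(\beta_j,X_j^T\rho)$. Using the first absolute moment in Lemma 1(b), we get

$$nU=(1-U)\sum_j\widetilde v_j+O_\prec(Kn^{-1/2}).$$

So one joint update moves $(\widetilde\mu,\widetilde V)$ by $O_\prec(n^{-1/2})$ in the norm $\mathcal N$. Lemma 5 completes the proof. ∎

### C.3 Fixed points

Restrict $V$ to the multiples of $p^{-10}$ in $[0,\zeta/L]$, so that Result 1 applies simultaneously for all $V$.

**Lemma 8.**

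*(a) $|\rho^T(V)-\rho^{T\cup j}(V)|\lesssim\sqrt L$, and $z_j(V)=\beta_j^0+X_j^T\rho^j(V)+O(\zeta/\sqrt L)$.*

*(b) If $V$ is the grid point nearest to $\widehat V$, then*

$$z_j(V)=\beta_j^0+(1+V)X_j^T\rho^j(V)+O_\prec(n^{-1/2}).$$

*Proof.* (a) Let $u=\mu^T(V)-\mu^{T\cup j}(V)$ and $d=u_j$. By (7) and (8), $\|u_{-j}\|\lesssim\zeta\|u\|$, so $\|u_{-j}\|\lesssim\zeta|d|$. Lemma 2 gives

$$X_j^T\rho^T(V)=X_j^T\rho^{T\cup j}(V)-d+O(\zeta^2|d|/L).$$

The left side is $O(\sqrt L)$ by Lemma 1(a). So is the first term on the right, by Result 1. Hence $|d|\lesssim\sqrt L$, and both claims follow.

(b) Take $T=\emptyset$ and $U=V/(1+V)$. The natural parameters are

$$H=(1-U)z=X^Ty+(J-UI)\mu,$$

and $\partial m/\partial H=v$. For a diagonal matrix $D$ of variances, with zeros at pinned coordinates, the derivative of the fixed point with respect to $y$ is

$$G(D)=\{I-D(J-UI)\}^{-1}DX^T.$$

Write $D=R^{1/2}\Theta R^{1/2}$, with $R$ as in (4) and $\|\Theta\|_{\rm op}\lesssim L$. Then

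$$G(D)=R^{1/2}\{I-\Theta R^{1/2}(J-UI)R^{1/2}\}^{-1}\Theta R^{1/2}X^T.\tag{16}$$

By (4), $\|G(D)x\|\lesssim L|x|$. The symmetric matrix $B(D)=XG(D)$ has norm $O(L)$ and trace $O(KL)$.

Let $D^j$ belong to the system with $j$ pinned. Releasing $j$ shifts the response seen by the other coordinates by $-dX_j$. The linear prediction of $u_{-j}$ is therefore $-d\,G(D^j)X_j$.

The predicted change in each $H_k$, $k\ne j$, is $d$ times the inner product of $X_j$ with a vector that is independent of $X_j$ and has bounded norm. It is thus $O_\prec(n^{-1/2})$. By (1), the prediction satisfies the $k$th fixed point equation up to $O_\prec(r_k/n)$. Contraction, with coordinate $j$ held fixed, shows that its error in $\|\cdot\|$ is $O_\prec(\sqrt K/n)$. So every $H_k$, $k\ne j$, actually changes by $O_\prec(n^{-1/2})$, and

$$X_j^T\rho(V)=X_j^T\rho^j(V)-\{1-X_j^TB(D^j)X_j\}\,d+O_\prec(n^{-1/2}).\tag{17}$$

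It remains to identify the quadratic form. Let $D=\mathrm{diag}(v_k)$ belong to the full system, and let $D_{-j}$ be $D$ with its $j$th entry set to zero. By (1) and (16), $\|B(D_{-j})-B(D^j)\|_{\rm op}\prec n^{-1/2}$. Also $B(D)-B(D_{-j})$ has rank at most one. Put

$$\bar b=\mathrm{tr}\,B(D)/n,\qquad \bar b_j=X_j^TB(D_{-j})X_j.$$

By Result 1, both $\bar b_j$ and $X_j^TB(D^j)X_j$ equal $\bar b+O_\prec(n^{-1/2})$.

Let $\dot\mu_j$ be the derivative of $\mu_j$ as $y$ moves in the direction $X_j$. The other coordinates see the perturbation $(1-\dot\mu_j)X_j$, so

$$\dot\mu_j=v_j\{(1-\bar b_j)(1-\dot\mu_j)+(1-U)\dot\mu_j\}.$$

Since $\mathrm{tr}\,B(D)=\sum_j\dot\mu_j$, we obtain $\bar b=\phi(\bar b)+O_\prec(n^{-1/2})$, where

$$\phi(x)=\frac1n\sum_j\frac{v_j(1-x)}{1+v_j(U-x)}.$$

For $|x|\lesssim\zeta/L$ we have $|\phi'(x)|\lesssim KL^2/n=o(1)$. The equation for $\widehat V$, with (7) and (8) for the rounding, gives $\phi(U)=U+O(p^{-5})$. Hence $\bar b=U+O_\prec(n^{-1/2})$. Substituting (17) in $z_j=\mu_j+(1+V)X_j^T\rho(V)$ proves (b). ∎

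## Appendix D: Proofs of Theorems 1 and 2

### D.1 Proof of Theorem 2

Let $V$ be the grid point nearest to $\widehat V$. Lemmas 7(a), 7(c) and 8(a) give $|\rho^j(V)-\bar\rho^{\,j}|\prec1$. At each grid point this difference is independent of $X_j$. Result 1 and Lemmas 7(c) and 8(b) therefore give

$$\max_j|z_j(V)-\widetilde z_j|+|V-\widetilde V|\prec n^{-1/2}.$$

The parameters returned by Algorithm 1 are within $O(p^{-5})$ of $(z(V),V)$. The theorem follows from (2) and Lemma 7(b). ∎

For the remark in Section 3, note that $|e^{(zx-x^2/2)/(1+V)}-1|\lesssim e^{z^2/2}\min(|x|,1)$. Thus $\mathrm{TV}(\nu_{z,V},P)\lesssim r^0(z)$, while $\sum_{j\notin S}r^0(\widetilde z_j)\lesssim K=o(p)$.

### D.2 Proof of Theorem 1

Uniqueness and computation were proved in Appendix B.4, and $q_j^*=\nu_{z_j(0),0}$. Recall that $\kappa=sL^{3/2}/n$, so $\kappa^3L=(sL^{11/6}/n)^3$.

*Size of the correction.* Let $u=\mu(\widehat V)-\mu(0)$. Differentiate the fixed point equation in $V$, using $X_j^T\rho=(z_j-\mu_j)/(1+V)$. This gives

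$$\frac{d\mu}{dV}=\mathrm{diag}(\partial_zm)\{(1+V)J-VI\}\frac{d\mu}{dV}+f(V),\qquad f_j(V)=\frac{\int(x-\mu_j)^3\,\nu_{z_j(V),V}(dx)}{2(1+V)^2}.$$

By (7), Lemma 3(b) and $\zeta^2K=o(K_0)$, we have $\sum_j\pi_jr_j(z_j(V))=O_P(K_0)$ uniformly in $V$. Hence $\widehat V=O_P(\kappa/L)$ and $\sup_V\|f(V)\|=O_P(L^{3/2}\sqrt{K_0})$. Put $\Xi=\widehat VL^{3/2}\sqrt{K_0}$. By (4),

$$\|u\|=O_P(\Xi),\qquad\Big\|u-\int_0^{\widehat V}f\,dV\Big\|=O_P(\zeta\Xi),\qquad\Xi=O_P\big(\sqrt{n\kappa^3/L}\big).\tag{18}$$

*Part (a).* By Lemmas 7 and 8(a), $|\rho^j(0)-\bar\rho^{\,j}|\le|Xu|+p^{o(1)}$ for all $j$. Result 1 and Lemma 8(a) give

$$\max_j|z_j(0)-\widetilde z_j|\lesssim\sqrt{L/n}\,(|Xu|+p^{o(1)})+\zeta/\sqrt L.$$

By (2) and (18),

$$\max_j\mathrm{TV}(q_j^*,\Pi_j)=O_P(\sqrt{\kappa^3L})+o_P(1).$$

This proves (a).

*Parts (b) and (c).* Now $\beta_j^0=t$ on $S$ and $\kappa^3L\ge c$. Let $j$ belong to a block $\mathcal B$. Along the chain from $\{j\}$ to $\mathcal B$, Lemmas 7(a) and 8(a) give

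$$|\rho^j(0)-\rho^{\mathcal B}(0)|+|\bar\rho^{\,j}-\bar\rho^{\mathcal B}|\prec M.$$

Both differences are independent of $X_j$. So, uniformly in $j\in\mathcal B$ and over the blocks,

$$t\{z_j(0)-t\}=tZ_j^T\rho^{\mathcal B}(0)+o(1),\qquad t(\widetilde z_j-t)=tZ_j^T\bar\rho^{\mathcal B}+o(1).\tag{19}$$

Given $\varepsilon$ and the columns outside $\mathcal B$, the leading terms are independent Gaussian pairs as $j$ ranges over $\mathcal B$. Also $|\rho^{\mathcal B}(0)|^2/n\to1$.

We first bound $|Xu|$ from below. By Lemma 1(d), there is a fixed unit interval $I$ such that the slab probability $\varpi$ of $\nu_{z,V}$ lies in $[c,1/4]$ whenever $t(z-t)$ is within distance one of $I$. For such $z$, the mixture description in Lemma 1 shows that the variance is $\gtrsim L$ and the third central moment is

$$t^3\varpi(1-\varpi)(1-2\varpi)+O(t^2)\gtrsim L^{3/2}.$$

Apply Chernoff's bound to (19) in every block. At least $cK_0$ indices have $t\{z_j(0)-t\}$ within $o(1)$ of $I$.

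By (7), $\|z(V)-z(0)\|_*\lesssim\zeta\sqrt{K/L}$. The decomposition used for Lemma 3(b) shows that, for each $V$, only $O(\zeta^2K)=o(K_0)$ of these indices move by more than $1/(2t)$. Since $|f_j|\lesssim L^{3/2}$ always, the average of $f_j(V)$ over these indices is $\gtrsim L^{3/2}$ for every $V$. Likewise $\widehat V\gtrsim LK_0/n=\kappa/L$.

It follows that $|\int_0^{\widehat V}f\,dV|\gtrsim\Xi$. By (18) and Lemma 2, with probability tending to one,

$$|Xu|\gtrsim\Xi\gtrsim\sqrt{n\kappa^3/L}.\tag{20}$$

Now fix one block. By Lemmas 7 and 8(a),

$$\bar\rho^{\mathcal B}-\rho^{\mathcal B}(0)=-Xu+O_\prec(M),$$

and the error is of smaller order than (20). Moreover

$$|\langle\rho(0),Xu\rangle|\le\|X^T\rho(0)\|_*\|u\|\lesssim\sqrt{KL}\,\|u\|=o_P(\sqrt n\,\Xi).$$

Let $w_\perp$ be the component of $\bar\rho^{\mathcal B}$ orthogonal to $\rho^{\mathcal B}(0)$. By (18) and (20), with probability tending to one,

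$$\bar\rho^{\mathcal B}=(1+o(1))\,\rho^{\mathcal B}(0)+w_\perp,\qquad c\kappa^3\le t^2|w_\perp|^2/n\le1.$$

For $\lambda\le\ell/5$ bounded away from zero, consider the events

$$-2\lambda\le tZ_j^T\rho^{\mathcal B}(0)\le-\lambda,\qquad4\lambda\le tZ_j^Tw_\perp\le5\lambda,\qquad j\in\mathcal B.\tag{21}$$

They are conditionally independent, and each has conditional probability $\gtrsim L^{-1/2}\exp(-C\lambda^2/\kappa^3)$.

In case (b), take $\lambda$ to be a sufficiently small constant. In case (c), take $\lambda=\min\{\ell/5,(\kappa^3L)^{1/4}\}$, which tends to infinity. In both cases the probability exceeds $M^{-1/2}$. So, with probability tending to one, (21) occurs for some $j$.

For that $j$, by (19) and Lemma 1(d), the slab log-odds are at most $c_p-\lambda+o(1)$ under $q_j^*$. They are at least $c_p+\lambda$ under $\nu_{\widetilde z_j,\widetilde V}$. Since $c_p$ is bounded, Lemma 7(b) gives (b) and (c). ∎
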